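\documentclass[journal]{IEEEtran}
\usepackage{amsthm,amssymb,amsmath,cite}
\newtheorem{Theorem}{Theorem}
\newtheorem{proposition}[Theorem]{Proposition}
\newtheorem{corollary}[Theorem]{Corollary}
\newtheorem{lemma}[Theorem]{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{{\rm E}}
\newcommand{\ADD}{{\rm ADD}}
\newcommand{\FDR}{{\rm FDR}}
\newcommand{\cC}{\mathcal C}
\newcommand{\cV}{\mathcal V}
\newcommand{\cE}{\mathcal E}
\newcommand{\define}{\stackrel{\triangle}{=}}

\begin{document}
\title{Multiple Change-Point Detection with Exponentially Reduced Communication: The Optimal Bandwidth--Delay Tradeoff for Dependent Changes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A fusion center that polls $m$ out of $K$ sensors per time slot needs an average detection delay (ADD) of order at least $K/m$ when the sensors change independently at unpredictable times. We show that dependence among the change points can reduce this cost exponentially. We assume only that the set of changed sensors belongs, at each time, to a known class with log-cardinality $h$. The origin, speed, order and joint distribution of the changes are arbitrary and unknown. We propose a procedure that ranks the sensors by their predicted order of change and polls them with probability inversely proportional to their rank. It controls the false discovery rate (FDR) at all times for every vector of change points, even if the class is wrong. Over a polynomial horizon and at a fixed FDR level, its ADD is $O(h\log K/m+\log^2K)$. A matching lower bound shows that the optimal worst-case bandwidth--delay product has exact order $h\log K$ for $\log^4K\lesssim h\le K^{1-\epsilon}$ and $m\le h/\log K$. It follows that a family of spatial regions can be monitored with one channel and polylogarithmic delay, for all sensor placements, if and only if its Vapnik--Chervonenkis dimension is finite. The saving is lost with open-loop polling, with familywise error control, and with polling of the sensors that have the highest posterior probabilities.
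\end{abstract}

\section{Introduction}
Sensor networks that watch a power grid, a radio band or a polluted area must report, sensor by sensor, when a disturbance arrives. This is a sequential multiple change-point detection problem \cite{survey}. Its usual figures of merit are the average detection delay (ADD) and the false discovery rate (FDR) \cite{BH,CZP,ChenLi}. In a large network there is a third one, since the fusion center (FC) can listen to only a few sensors at a time.

Nitzan, Halme and Koivunen \cite{NHK} combined the three criteria. Their S-MAP and IS-MAP procedures poll a fixed proportion of the active sensors, chosen by posterior probability of change, and have asymptotic ADD bounds that stay bounded as the number of sensors $K$ grows. The delay is thus scalable, but the bandwidth is linear in $K$. With the independent change points assumed there, this is in general unavoidable. In applications, however, the change points are produced by a few physical events and are strongly dependent. It is then natural to ask how much bandwidth is really needed.

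The two sides of this question have mostly been studied apart. Sampling constraints are treated for a single alarm in \cite{BV,XMM,Gopalan,DossZhu} and for static signals in \cite{XF}. Sampling of dependent streams is named as an open direction in \cite{DossZhu}. Dependent and propagating changes are treated in \cite{RV,AN,HNK}, with a specified stochastic model and without a polling constraint. Adaptive sensing has been used to recover a fixed structured set \cite{TC} and to test for the presence of a moving sparse one \cite{CT}. The tracking of an evolving object by queries is studied in \cite{HKY,AKMU,EKMS}, with guarantees that depend on the speed of the object or on the number of its moves.

Here the FC knows only which \emph{shapes} the set of changed sensors can take, for example a union of a few discs. It has no model of how this set grows. The set may rest for a long time, creep forward, or jump. Let $h$ be the logarithm of the number of shapes and $m$ the number of channels. The complexity of a whole trajectory can be exponentially larger than $h$: an interval on a line has $h\approx2\log K$, but it can grow in $2^{K-1}$ different orders. We show that only the complexity of a single snapshot has to be paid for.

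This paper makes the following contributions.
\begin{enumerate}
\item We introduce the harmonic ranking (HR) procedure. It controls the FDR uniformly over time for every vector of change points (Theorem \ref{T_FDR}).
\item We bound its ADD non-asymptotically, for every $m$ and every joint distribution of change points compatible with the shapes (Theorem \ref{T_ADD}).
\item We prove a lower bound for all procedures, including those that know the prior (Theorem \ref{T_LB}). Over a wide range of parameters the two bounds give
\begin{equation}\label{law}
m\cdot\ADD\asymp h\log K .
\end{equation}
\item We characterize the families of regions that admit polylogarithmic delay with a single channel (Corollary \ref{C_VC}).
\item We show that structure, feedback and the FDR criterion are each necessary for this saving. We also show that IS-MAP can be exponentially slower than HR even when it uses exact posteriors (Propositions \ref{P_need} and \ref{P_MAP}).
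\end{enumerate}

Several of our tools are standard. We use version spaces with a logarithmic potential \cite{Littlestone}, an exponential-moment argument of PAC-Bayesian type \cite{McAllester}, Occam's razor \cite{Occam}, and sequential tests that abandon unpromising streams early \cite{LPXG}. Harmonic allocation of effort appears in best-arm identification \cite{ABM}. To our knowledge, the ranking statistic, the potential that is summed over all future sizes of the changed set, and the multiscale prior in the lower bound are new.

Section \ref{S_form} states the problem. Section \ref{S_proc} describes the HR procedure and its FDR guarantee, and Section \ref{S_ADD} analyzes its ADD. Lower bounds, examples and conclusions follow in Sections \ref{S_LB}--\ref{S_con}. The main proofs are in the appendices.

\section{Problem formulation}\label{S_form}
There are $K\ge2$ data streams $\{X_n^{(k)}\}$, $k\in[K]\define\{1,\dots,K\}$, monitored during time slots $n\in[H]$. Stream $k$ has a change point $t^{(k)}\in\mathbb N\cup\{\infty\}$. The vector $t=(t^{(1)},\dots,t^{(K)})$ may be deterministic or have any joint prior. Given $t$, all observations are independent, with density $f_0$ for $n<t^{(k)}$ and $f_1\ne f_0$ for $n\ge t^{(k)}$.

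Our procedure uses the data only through a known \emph{score} $\psi$ with values in $[-1,1]$ such that, for a known $\gamma\in(0,1]$,
\begin{equation}\label{score}
\E[\psi(X_n^{(k)})\mid t]\ \begin{cases}\le-\gamma,&n<t^{(k)},\\ \ge\gamma,&n\ge t^{(k)}.\end{cases}
\end{equation}
A suitably centered indicator of $\{f_1>f_0\}$ is such a score, with $\gamma$ equal to half the total variation distance. One bit per observation is therefore enough. Theorems \ref{T_FDR} and \ref{T_ADD} need only conditional independence and \eqref{score}, so the densities may be unknown and may vary with $k$ and $n$.

A sensor is \emph{active} until it is declared. Before each slot the FC chooses at most $m$ active sensors to observe, using past data and its own randomization. At the end of the slot it may declare any active sensors, observed or not. Let $T^{(k)}\in[H]\cup\{\infty\}$ be the declaration time of sensor $k$. A procedure with $m=1$ satisfies the proportional constraint of \cite{NHK} for every positive proportion.

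Let $R_n$ be the number of sensors with $T^{(k)}\le n$, and let $V_n$ be the number of these with $T^{(k)}<t^{(k)}$. We define
\begin{align}
\FDR&\define\E\Big[\frac{V_H}{\max\{R_H,1\}}\Big],\\
\ADD&\define\frac1K\sum_{k=1}^K\E\big[(\min\{T^{(k)},H\}-t^{(k)})^+\big].
\end{align}

The \emph{snapshot} at time $n$ is $S_n\define\{k:t^{(k)}\le n\}$. Let $\cC$ be a nonempty class of subsets of $[K]$ known to the FC, and put
\begin{equation}
h\define\log(1+|\cC|),\qquad \Lambda\define\log(KH/\alpha),
\end{equation}
where $\alpha\in(0,1)$ is the FDR level. For an integer $\sigma\ge0$, we call $t$ \emph{$(\cC,\sigma)$-regular} if
\begin{equation}\label{regular}
\forall n\in[H]\ \ \exists C\in\cC:\quad S_n\subseteq C\subseteq S_{n+\sigma}.
\end{equation}
For $\sigma=0$ this says that every snapshot belongs to $\cC$. A positive $\sigma$ allows each sensor to react up to $\sigma$ slots after an ideal front reaches it. The FC need not know $\sigma$.

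\section{HR detection procedure}\label{S_proc}
The procedure keeps the set $A$ of active sensors and a list $\cV$ of shapes that are still plausible. Initially $A=[K]$ and $\cV=\cC$. For $u=0,\dots,|A|-1$ let
\begin{equation}
\cV_u\define\{C\in\cV:|C\cap A|\le u\},\qquad Z_u\define1+|\cV_u|.
\end{equation}
The ranking statistic of sensor $k\in A$ is
\begin{equation}\label{tau}
\tau_k\define\sum_{u=0}^{|A|-1}\frac{|\{C\in\cV_u:k\notin C\}|}{Z_u}.
\end{equation}
The $u$th term measures how plausible it is that $k$ is not among the next $u$ sensors to change. Thus $\tau_k$ acts as a predicted position in the order of changes.

Sort $A$ by increasing $\tau_k$, breaking ties arbitrarily, and let $r_k\in[|A|]$ be the rank of $k$. Let $u_0\define\min_{C\in\cV}|C\cap A|$, with $u_0=|A|$ if $\cV$ is empty. The \emph{leading set} is $\{k\in A:r_k\le2u_0\}$. These quantities can be computed in $O(K|\cC|+K\log K)$ operations.

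We use the following parameters, whose constants are not optimized:
\begin{equation}\label{param}
\begin{aligned}
L&=\lceil2\gamma^{-2}\log(4eKH^2/\alpha)\rceil,\\
\ell&=\lceil2\gamma^{-2}\log(1600/\alpha)\rceil,\\
I&=\lceil\max\{h/m,\log_2K\}\rceil,\\
\nu&=\lceil h+\log_2(8H^2/\alpha)\rceil,\qquad N=\lceil256\nu/\alpha\rceil,\\
\Delta&=601LI+\lceil N\ell/m\rceil+L.
\end{aligned}
\end{equation}
A \emph{probe} observes one sensor in consecutive slots and is aborted as soon as the sum of its scores is at most $-1/\gamma$. It is \emph{positive} if it completes $L$ slots without being aborted.

The procedure runs $\lfloor H/\Delta\rfloor$ stages of $\Delta$ slots each. The set $A$ is fixed within a stage, which consists of four steps.
\begin{enumerate}
\item \emph{Initialize.} Rank the active sensors and set $\theta_{0,k}=r_k+m$.
\item \emph{Search.} Perform rounds $i=1,\dots,I$, of $601L$ slots each, as follows.
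\begin{enumerate}
\item List $A$ in order of \emph{decreasing} $\theta_{i-1,k}$. At the start of each of the first $600L$ slots, and for as long as a channel is free, take the next sensor $k$ from the list. We say that $k$ is \emph{reached}. Start a probe of $k$ with probability $y_{i,k}\define m/\theta_{i-1,k}$, and otherwise skip it.
\item At the end of the round, delete from $\cV$ every set that omits a sensor with a positive probe.
\item Recompute the statistics $\tau_{i,k}$, the ranks $r_{i,k}$ and the leading set $G_i$. Set
\begin{equation}\label{theta}
\theta_{i,k}=\min\{2\theta_{i-1,k},\,r_{i,k}+m\}.
\end{equation}
\end{enumerate}
\item \emph{Audit.} Let $G=G_i$ for a uniformly random $i\in[I]$, and skip the audit if $G$ is empty. Otherwise draw $N$ sensors from $G$, uniformly with replacement. Each draw receives a vote, which is \emph{negative} if the associated sum of scores is at most zero. If sensor $k$ is drawn $N_k$ times and $N_k\ell<L$, each of its draws uses $\ell$ fresh observations (short votes). Otherwise all its draws share one sum of $L$ consecutive observations (long votes). Call $C\in\cC$ \emph{admissible} if at most $\nu$ negative votes fall in $C$. Let $\hat C$ maximize $|C\cap G|$ among the admissible sets, if there are any.
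\item \emph{Declare.} At the end of the stage, declare every sensor that had a positive probe. If $\hat C$ is defined and $|\hat C\cap G|\ge|G|/16$, also declare all of $\hat C\cap G$.
\end{enumerate}
The audit takes at most $N\ell$ observations in total and at most $L$ per sensor. Assigning the drawn sensors greedily to free channels completes it within $\lceil N\ell/m\rceil+L$ slots.

\begin{Theorem}\label{T_FDR}
For every class $\cC$ and every $t$, regular or not, the HR procedure satisfies
\begin{equation}
\E\Big[\max_{n\in[H]}\frac{V_n}{\max\{R_n,1\}}\Big]\le\alpha .
\end{equation}
In particular, $\FDR\le\alpha$ under every joint prior.
\end{Theorem}
\begin{proof}
See Appendix \ref{A_FDR}.
\end{proof}
Many sensors may be declared without ever being observed. A wrong class $\cC$ can nevertheless affect only the delay.

\section{ADD analysis of the HR procedure}\label{S_ADD}
\begin{Theorem}\label{T_ADD}
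For every $m\ge1$ and every $(\cC,\sigma)$-regular $t$, the HR procedure has $\ADD\le3\sigma+1100\Delta$. Consequently, for a universal constant $c_0$,
\begin{equation}\label{UB}
\ADD\le3\sigma+\frac{c_0}{\gamma^2}\bigg[\frac{h+\Lambda}{m}\Big(\Lambda+\frac{\log(2/\alpha)}{\alpha}\Big)+\Lambda\log K\bigg].
\end{equation}
\end{Theorem}
\begin{proof}
See Appendix \ref{A_ADD}.
\end{proof}

The proof rests on the potential
\begin{equation}\label{Phi}
\Phi\define\sum_{u=0}^{|A|-1}\log Z_u ,
\end{equation}
which starts at no more than $Kh$ and never increases. A changed sensor of rank $r$ is probed at a rate proportional to $1/r$, so its waiting time is proportional to $r$. If it lies outside the leading set, finding it lowers $\Phi$ by an amount of order at least $r$. The total waiting time is therefore charged to the single budget $Kh$, however many times the snapshot moves. Changed sensors inside the leading set are removed in bulk by the audit.

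\begin{remark}\label{R_Bayes}
Under any prior for which $t$ is $(\cC,\sigma)$-regular with probability at least $1-\eta$, the bound \eqref{UB} holds with $\eta H$ added.

In \cite{NHK} every sensor is eventually declared, and each change point is geometric with parameter $\rho$. To follow that convention, run HR at level $\alpha/2$ until $H=\lceil\rho^{-1}\log(2/\alpha)\rceil$ and then declare the remaining sensors. The ADD is unchanged. The FDR is at most $\alpha/2+(1-\rho)^H\le\alpha$, whatever the dependence among the change points.
\end{remark}

\section{Lower bounds on the ADD}\label{S_LB}
The results of this section hold for all $f_0,f_1$, including noiseless sensors, and the procedures may know the prior.

\begin{Theorem}\label{T_LB}
There are universal constants $c_1,c_2>0$ with the following property. Let $H\ge K^2$, $h\ge c_1\log^4K$, $h/K\le\alpha\le1/4$ and $m\le c_2h$. Then there are a class with $\log(1+|\cC|)\le h$ and a prior on $(\cC,0)$-regular vectors under which every procedure with $\FDR\le\alpha$ has
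\begin{equation}\label{LB}
\ADD\ge c_2\,\frac hm\Big(\log\frac Kh+\frac1{\alpha\log(1/\alpha)}\Big).
\end{equation}
\end{Theorem}
\begin{proof}
See Appendix \ref{A_LB}.
\end{proof}

The factor $\log(K/h)$ is not caused by noise. The hard prior keeps changes pending at $\log(K/h)$ spatial scales simultaneously, and the FC must divide its attention among them.

Let $\ADD^*$ be the smallest ADD achievable with $\FDR\le\alpha$, maximized over all classes with $\log(1+|\cC|)\le h$ and all priors on $(\cC,0)$-regular vectors. Comparing \eqref{UB} with \eqref{LB} gives \eqref{law} in the following form.

\begin{corollary}
Fix $f_0\ne f_1$, $\alpha\le1/4$ and $\epsilon\in(0,1/2)$. As $K\to\infty$, uniformly over $K^2\le H\le K^{1/\epsilon}$, $c_1\log^4K\le h\le K^{1-\epsilon}$ and $1\le m\le h/\log K$,
\begin{equation}
\ADD^*\asymp\frac{h\log K}{m}.
\end{equation}
The HR procedure attains this order without knowing the prior.
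\end{corollary}
If $\alpha$ is allowed to vary in $[h/K,1/4]$, the two bounds still agree within a factor $O(\log^2(1/\alpha))$.

We next show that no ingredient of the setting can be dropped. Call a procedure \emph{open-loop} if the sensors observed at slot $n$ lie in a set $\bar s_n$ of size at most $m$, where the sequence $(\bar s_n)$ is independent of the data and of $t$. Its declarations may be arbitrary.

\begin{proposition}\label{P_need}
Let $H\ge K^2$.
\begin{enumerate}
\item[(a)] There is an i.i.d.\ prior under which $\FDR\le1/4$ implies $\ADD\ge\frac1{24}\lfloor\frac K{64m}\rfloor$.
\item[(b)] There is a prior whose snapshots are initial segments of $[K]$, under which every open-loop procedure with $\FDR\le1/4$ obeys the same bound.
\item[(c)] There is a prior with only $K$ possible snapshots under which $P(V_H\ge1)\le1/8$ implies $\ADD\ge\frac1{32}\lfloor\frac K{16m}\rfloor$.
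\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix \ref{A_need}.
\end{proof}
In cases (b) and (c), with $H=K^2$ and one channel, HR has $\ADD=O(\log^2K)$ at any fixed FDR level.

With one channel, IS-MAP \cite{NHK} observes at slot $n$ the active sensor with the largest $\pi_{n-1}^{(k)}$. Here $\pi_n^{(k)}$ is the posterior probability of $\{t^{(k)}\le n\}$ given the data up to slot $n$. Sensor $k$ is declared once $\pi_n^{(k)}\ge1-\alpha$.

\begin{proposition}\label{P_MAP}
Fix $f_0\ne f_1$ and $\alpha\le1/4$, and let $m=1$ and $H=K^2$. There are priors, with independent but not identically distributed change points, under which IS-MAP with exact posteriors has $\ADD=\Omega(K/\log K)$, while HR has $\ADD=O(\log^3K)$.
\end{proposition}
\begin{proof}
See Appendix \ref{A_MAP}.
\end{proof}
The cause is that a moving front absorbs all the attention of a greedy rule. A related weakness of rate-proportional polling is known in web crawling \cite{Cho}.

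\section{Examples}\label{S_ex}
\subsection{Observation models}
Both observation models simulated in \cite{NHK} satisfy \eqref{score}. For $f_0=\mathcal N(0,1)$ and $f_1=\mathcal N(1,1)$, the score ${\rm sign}(x-1/2)$ allows $\gamma=0.38$. For $p$-values that are uniform before the change and $\beta(1,b_k)$ after it, take $\psi=1$ on $[0,0.17]$ and $\psi=-1$ elsewhere. This allows $\gamma=0.66$ for all unknown $b_k\ge10$, so the uncertainty in $b_k$ does not affect FDR control.

\subsection{Spatial events}
Let $\mathcal R$ be a family of regions in some space, and suppose that at each time the changed sensors are those lying in some member of $\mathcal R$. The Vapnik--Chervonenkis (VC) dimension of $\mathcal R$ is the supremum of the sizes of finite point sets all of whose subsets are cut out by members of $\mathcal R$.

\begin{corollary}\label{C_VC}
Fix $f_0\ne f_1$ and $\alpha\le1/4$, and let $m=1$ and $K^2\le H\le K^{O(1)}$. If $\mathcal R$ has VC dimension $1\le d<\infty$, then HR has $\ADD=O(d\log^2K)$ for every placement of the sensors and every such evolution. If $d=\infty$, then for every $K$ there are a placement and a prior under which all procedures with $\FDR\le\alpha$ have $\ADD=\Omega(K)$.
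\end{corollary}
\begin{proof}
By Sauer's lemma \cite{Sauer}, a family of VC dimension $d$ cuts out at most $(K+1)^d$ subsets of $K$ points. Theorem \ref{T_ADD} gives the first claim. If $d=\infty$, place the sensors so that all subsets are cut out and apply Proposition \ref{P_need}(a).
\end{proof}

For instance, consider $s$ sources located at unknown sensors, each affecting a growing ball in an arbitrary metric. Then $h=O(s\log K)$, and one channel gives $\ADD=O(s\log^2K)$, whatever the onset times and speeds.

As a second example, consider a growing convex region on a $\sqrt K\times\sqrt K$ grid. A convex lattice polygon in this grid has $O(K^{1/3})$ vertices \cite{Jarnik}, so $h=O(K^{1/3}\log K)$. Hence $K^{1/3}$ channels give $\ADD=O(\log^2K)$, although the front itself can contain on the order of $K^{1/2}$ sensors.

\section{Conclusion}\label{S_con}
The bandwidth needed for multiple change-point detection under FDR control is governed by the complexity $h$ of one snapshot of the changed set. The number of sensors enters only through a logarithm, and no model of the dynamics is needed. The HR procedure attains the optimal worst-case product $m\cdot\ADD\asymp h\log K$, and its error guarantee holds even if the shape model is wrong.

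Our bounds concern orders of growth, and their constants are large. We have not determined the exact logarithmic factor for $h\ll\log^4K$, or whether the additive term $\Lambda\log K$ is necessary. It would also be useful to select $\cC$ from the data, and to compute \eqref{tau} efficiently for classes that are too large to enumerate.

\appendices
\section{Proof of Theorem \ref{T_FDR}}\label{A_FDR}
Fix $t$. By Hoeffding's lemma, each score $Y$ satisfies $\E e^{\lambda Y}\le e^{\lambda\E Y+\lambda^2/2}$. Let $\Sigma_j$ be a sum of $j$ consecutive scores of one sensor. If they all precede the change, then
\begin{equation}\label{pre}
P(\Sigma_j>-1/\gamma)\le e^{1-j\gamma^2/2},\quad P(\Sigma_j>0)\le e^{-j\gamma^2/2}.
\end{equation}
If none precedes it, then $P(\Sigma_j\le0)\le e^{-j\gamma^2/2}$. In that case $e^{-2\gamma\Sigma_j}$ is also a supermartingale, so $P(\min_j\Sigma_j\le-1/\gamma)\le e^{-2}$. Two facts follow.
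\begin{itemize}
\item[(P1)] A probe of an already changed sensor is positive with probability at least $1/2$.
\item[(P2)] A probe of a sensor that is unchanged throughout the stage has expected length at most $\sum_{j\ge0}\min\{1,e^{1-j\gamma^2/2}\}\le5/\gamma^2$.
\end{itemize}

Call a vote \emph{wrong} if it is negative although the sensor changed before the stage, or not negative although the sensor is unchanged at the end of the stage. Call $C\in\cC$ \emph{bad} for an audit if at least $\alpha|G|/32$ sensors of $C\cap G$ are unchanged at the end of the stage. Let $\cE$ be the event that the following three statements hold.
\begin{itemize}
\item[(E1)] Within $[H]$, every sum of $L$ consecutive pre-change scores is at most $-1/\gamma$, and every sum of $L$ consecutive post-change scores is positive.
\item[(E2)] In every audit, at most $\nu$ short votes are wrong.
\item[(E3)] In every audit, for every bad $C$, more than $4\nu$ draws fall on sensors of $C$ that are unchanged at the end of the stage.
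\end{itemize}
By the union bound, (E1) fails with probability at most $KHe^{1-L\gamma^2/2}\le\alpha/(4H)$.

Given the past and the draws of an audit, its short votes are independent, and each is wrong with probability at most $\alpha/1600$. The mean number $\mu$ of wrong ones is at most $257\nu/1600<\nu/6$. So (E2) fails in this audit with probability at most $(e\mu/\nu)^\nu\le2^{-\nu}$.

Given the past and $G$, the count in (E3) for a bad $C$ is binomial with mean at least $8\nu$. By the Chernoff bound it is at most $4\nu$ with probability at most $e^{-\nu}$.

Both $2^{-\nu}$ and $|\cC|e^{-\nu}$ are at most $\alpha/(8H^2)$, and there are at most $H$ audits. Therefore
\begin{equation}\label{PE}
P(\cE^c)\le\frac{\alpha}{2H}.
\end{equation}

On $\cE$, a sensor with a positive probe has changed by the end of that probe, and no long vote is wrong. A bad set thus receives more than $3\nu$ negative votes and is not admissible. Whenever $\hat C\cap G$ is declared, it therefore contains fewer than $\alpha|G|/32\le(\alpha/2)|\hat C\cap G|$ false discoveries. Summing over stages, $V_n\le\alpha R_n/2$ for all $n$ on $\cE$. Together with \eqref{PE}, this proves the theorem.

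\section{Proof of Theorem \ref{T_ADD}}\label{A_ADD}
We begin with three deterministic facts.

\begin{lemma}\label{L_det}
\begin{enumerate}
\item[(i)] $0\le\Phi\le Kh$, and $\Phi$ never increases.
\item[(ii)] If $k\in A$ is outside the leading set, then $r_k\le16\tau_k$.
\item[(iii)] For all $i\ge0$ and $x\ge0$, we have $\sum_k1/\theta_{i,k}\le2\log(K+1)$ and $|\{k:\theta_{i,k}\le x\}|\le2x$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The bounds follow from $1\le Z_u\le1+|\cC|$. Deleting sets from $\cV$ cannot increase any $Z_u$. Removing one sensor from $A$ lowers each $|C\cap A|$ by at most one. The new values thus satisfy $Z'_u\le Z_{u+1}$ for $0\le u\le|A|-2$, and $\Phi'\le\Phi$.

(ii) Let $r=r_k>2u_0$. For $u_0\le u<r$ the class $\cV_u$ is nonempty, so $|\cV_u|/Z_u\ge1/2$. Each of its members omits at least $r-u$ of the $r$ top-ranked sensors. Hence
\[
r\tau_k\ge\sum_{j:r_j\le r}\tau_j\ge\frac12\sum_{u=u_0}^{r-1}(r-u)\ge\frac{(r-u_0)^2}4\ge\frac{r^2}{16}.
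\]

(iii) Both claims hold for $i=0$, since $\sum_{r=1}^K1/(r+m)\le\log(K+1)$. By \eqref{theta},
\[
\frac1{\theta_{i,k}}\le\frac1{2\theta_{i-1,k}}+\frac1{r_{i,k}+m}.
\]
Also, $\theta_{i,k}\le x$ implies $\theta_{i-1,k}\le x/2$ or $r_{i,k}\le x$. Induction on $i$ completes the proof.
\end{proof}

Fix a regular $t$ and a stage that occupies slots $n+1,\dots,n+\Delta$. Define
\[
B\define A\cap S_{n-\sigma},\quad B^+\define A\cap S_{n+\Delta+\sigma},\quad b\define|B^+| .
\]
These sets are determined at the start of the stage. Sensors in $B$ have already changed, and sensors in $A\setminus B^+$ stay unchanged throughout the stage. Let $\hat B_i$ be the set of sensors of $B$ reached in round $i$. Let $F_i\ge0$ be the decrease of $\Phi$ in round $i$, and let $D$ be the number of declarations in the stage.

Within a round, we reveal the coin and the entire probe of each sensor in list order. Whether and when $k$ is reached depends only on earlier sensors in the list. Given this information, the coin and the new observations of $k$ have their original distribution. By (P1), a reached sensor $k\in B$ then has a positive probe with conditional probability at least $y_{i,k}/2$.

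\emph{Step 1: most of $B$ is reached.} We claim that
\begin{equation}\label{s1}
\E|B\setminus\hat B_i|\le\E b/8 .
\end{equation}
Condition on the start of round $i$, and assume $b>0$. The sensors with $\theta_{i-1,k}>b/32$ form an initial part $Q$ of the list. By Lemma \ref{L_det}(iii), $|A\setminus Q|\le b/16$.

By (P2) and Lemma \ref{L_det}(iii), the expected total length of the probes in $Q\setminus B^+$ is at most $10m\gamma^{-2}\log(K+1)\le5mL$. In $Q\cap B^+$ it is at most $b\cdot(32m/b)\cdot L=32mL$. If some sensor of $Q$ is not reached, then probes of $Q$ occupy all $m$ channels for $600L$ slots. By Markov's inequality this has probability at most $37/600<1/16$. Since $|B|\le b$, \eqref{s1} follows.

\emph{Step 2: probes are paid for by the potential.} We claim that
\begin{equation}\label{s2}
\E\sum_{k\in\hat B_i}y_{i,k}\le2\E D,\qquad \E\sum_{k\in\hat B_i}y_{i,k}\tau_{i,k}\le2\E F_i .
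\end{equation}
The first inequality holds because a round has at most $D$ positive probes.

For the second, condition on the start of the round and fix $u$. Adjoin to $\cV_u$ one extra element that contains every sensor. The resulting family $\cV_u^*$ has $Z_u$ members. For $C\in\cV_u^*$, let $\chi_C$ indicate that no sensor outside $C$ has a positive probe in this round. Define
\[
M_u\define\frac1{Z_u}\sum_{C\in\cV_u^*}\chi_C\exp\Big(\frac12\sum_{k\in\hat B_i\setminus C}y_{i,k}\Big).
\]
Since $(1-y/2)e^{y/2}\le1$, successive conditioning in list order shows that each summand has mean at most one. Thus $\E\log M_u\le\log\E M_u\le0$.

Let $\cV'_u$ and $Z'_u$ denote the values after the round. Exactly $Z'_u\ge1$ members of $\cV_u^*$ have $\chi_C=1$. Jensen's inequality for the average over these members gives
\[
\log M_u\ge\log\frac{Z'_u}{Z_u}+\frac12\sum_{k\in\hat B_i}y_{i,k}\frac{|\{C\in\cV'_u:k\notin C\}|}{Z'_u}.
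\]
Taking expectations and summing over $u$ proves \eqref{s2}.

\emph{Step 3: the audit clears the leading set.} We claim that
\begin{equation}\label{s3}
\frac1I\sum_{i=1}^I\E|B\cap G_i|\le\E D+\frac{\E b}8+KP(\cE^c).
\end{equation}
The left side equals $\E|B\cap G|$. Suppose that $\cE$ holds. By \eqref{regular}, some $C\in\cC$ satisfies $S_{n+\Delta}\subseteq C\subseteq S_{n+\Delta+\sigma}$. It contains every sensor that has had a positive probe by the end of this stage, so it remains in $\cV$. Hence $u_0\le b$ throughout the stage, and $|G|\le2b$.

If $|B\cap G|\le|G|/16$, then $|B\cap G|\le b/8$. Otherwise $B$ is nonempty, so $n-\sigma\ge1$, and \eqref{regular} gives $C'\in\cC$ with $S_{n-\sigma}\subseteq C'\subseteq S_n$. Every negative vote in $C'$ is wrong, so $C'$ is admissible. Then $|\hat C\cap G|\ge|B\cap G|>|G|/16$, and $D\ge|B\cap G|$. This proves \eqref{s3}.

\emph{Step 4: counting rounds.} Call round $i$ \emph{slow} for sensor $k$ if $\theta_{i,k}\ge\theta_{i-1,k}/8$. The quantity $\log_2\theta_{i,k}$ rises by at most $1$ in any round, and falls by more than $3$ in a round that is not slow. Since $m+1\le\theta_{i,k}\le m+K$, its net decrease over the stage is at most $\log_2K\le I$. If $j$ rounds are not slow, then $3j-(I-j)\le I$. So at least $I/2$ rounds are slow for each $k$.

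If round $i$ is slow for $k\notin G_i$, then Lemma \ref{L_det}(ii) and \eqref{theta} give
\[
y_{i,k}(16\tau_{i,k}+m)\ge\frac{m\,\theta_{i,k}}{\theta_{i-1,k}}\ge\frac m8 .
\]
Counting the slow rounds of all $k\in B$, we obtain
\begin{multline*}
\frac I2|B|\le\sum_{i=1}^I\Big(|B\setminus\hat B_i|+|B\cap G_i|\\+\frac8m\sum_{k\in\hat B_i}y_{i,k}(16\tau_{i,k}+m)\Big).
\end{multline*}
Put $F=\sum_iF_i$. Dividing by $I$ and using \eqref{s1}--\eqref{s3} and $mI\ge h$ gives
\[
\tfrac12\E|B|\le\tfrac14\E b+17\E D+\tfrac{256}h\E F+KP(\cE^c).
\]
Since $b=|B|+|B^+\setminus B|$,
\begin{equation}\label{stage}
\E|B|\le\E|B^+\setminus B|+68\E D+\tfrac{1024}h\E F+4KP(\cE^c).
\end{equation}

\emph{Step 5: summing over stages.} A sensor belongs to $B^+\setminus B$ in at most $2+2\sigma/\Delta$ stages. The values of $D$ sum to at most $K$. The values of $F$ sum to at most $Kh$, by Lemma \ref{L_det}(i). With \eqref{PE} and \eqref{stage}, this yields
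\[
\sum_{\text{stages}}\E|B|\le K(1096+2\sigma/\Delta).
\]
The delay of sensor $k$ is the number of slots $j$ with $t^{(k)}<j\le\min\{T^{(k)},H\}$. At most $\Delta$ of these slots come after the last stage. Those in stages with $k\notin B$ satisfy $j<t^{(k)}+\sigma+\Delta$, so there are at most $\sigma+\Delta$ of them. Each stage with $k\in B$ contributes at most $\Delta$. Hence $\ADD\le1098\Delta+3\sigma$, and substituting \eqref{param} gives \eqref{UB}.

\section{Proof of Theorem \ref{T_LB}}\label{A_LB}
Since $R_H\le K$, the constraint $\FDR\le\alpha$ implies $\E V_H\le\alpha K$. We construct one prior for each term of \eqref{LB}. The one with the larger bound then proves the theorem.

\subsection{A hidden onset}
\begin{lemma}\label{L_onset}
Let $v$ be a set of $s$ sensors, and let the change points outside $v$ be fixed. Let $a\ge0$ and $1\le d\le W$ be integers with $a+8W\le H$. Suppose that the first change in $v$ occurs at slot $o=a+U$ and at sensor $\xi$, where $U$ and $\xi$ are independent and uniform on $[8W]$ and $v$. Suppose also that, given $U$, another sensor of $v$ changes before slot $o+d$ with probability at most $\beta$.

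Let $V_v$ be the number of false discoveries in $v$. Let $N_v$ be the number of observations taken in $v$ at slots in $(a,o)$. Then
\[
P(T^{(\xi)}\ge o+d)\ge\frac18\Big(1-\beta-\frac{4\E V_v}{3s}\Big)-\frac{d\,\E N_v}{6sW}.
\]
\end{lemma}
\begin{proof}
Consider a reference run in which no sensor of $v$ ever changes. Couple it with the real run by using the same randomization, and the same observations except for post-change observations in $v$. The reference run is independent of $(U,\xi)$. The two runs agree until a changed sensor of $v$ is observed.

In the reference run, let $N^0$ count the observations in $v$ during $(a,a+2W]$. Let $V^0$ count the sensors of $v$ declared by slot $a+2W$. On $\{U>2W\}$, which has probability $3/4$, we have $N_v\ge N^0$ and $V_v\ge V^0$. Thus $\E N^0\le\frac43\E N_v$ and $\E V^0\le\frac43\E V_v$.

On $\{U\le W\}$, which has probability $1/8$, we have $T^{(\xi)}\ge o+d$ unless one of the following occurs.
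\begin{itemize}
\item Another sensor of $v$ changes before slot $o+d$.
\item The reference run declares $\xi$ by slot $a+2W$.
\item The reference run observes $\xi$ during $[o,o+d)$.
\end{itemize}
Jointly with $\{U\le W\}$, these events have probabilities at most $\beta/8$, $\E V^0/(8s)$ and $d\,\E N^0/(8Ws)$. The last bound holds because each reference observation is compatible with at most $d$ of the $8Ws$ values of $(U,\xi)$. Subtracting the three bounds from $1/8$ proves the lemma.
\end{proof}

\subsection{The multiscale prior}
Let $J$ be the smallest integer $J\ge2$ with $24JK2^{-J}\le h$, and let $M=\lfloor K2^{-J}\rfloor$. Since $h\le K$, we have $J\ge3$ and $J\ge\log(K/h)$. Minimality gives $K2^{-J}>h/(48J)$, and hence $J=O(\log K)$. For $c_1$ large enough,
\begin{equation}\label{MJ}
M\ge64J^3,\quad \frac h{96}\le MJ\le\frac h{24},\quad M2^J\ge0.95K .
\end{equation}
Put $g=\lfloor MJ/(500m)\rfloor$, which is at least one for $c_2$ small enough. Put $\omega=200g2^J$.

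Arrange $M2^J$ sensors as the leaves of $M$ complete binary trees of height $J$. The remaining sensors never change. Identify each node with its set of leaves, and give it an \emph{opening time} by the following independent choices.
\begin{itemize}
\item Each root opens at a uniform time in $[2^J\omega]$.
\item If a node of height $i+1$ opens at time $o$, then one of its two children, chosen uniformly, also opens at time $o$. The other child is called \emph{late}. It opens at time $o+U$, with $U$ uniform on $[2^i\omega]$.
\end{itemize}
The change point of a leaf is its opening time. All opening times are less than $2^{J+1}\omega=400g4^J\le MJ4^J\le K^2$.

\subsection{The snapshots have low complexity}
Fix a height $j\ge1$ and an interval of $2^j\omega$ slots. Let $X$ be the number of nodes of height $j$ that open in this interval, and let $\lambda=1/(8J^2)$. For $i\ge j$ and $o\in\mathbb Z$, let $\phi_i(o)=\log\E e^{\lambda X'}$, where $X'$ is the contribution to $X$ of a subtree of height $i$ that opens at time $o$. Then
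\[
\phi_{i+1}(o)=\phi_i(o)+\log\Big(\frac1{2^i\omega}\sum_{u=1}^{2^i\omega}e^{\phi_i(o+u)}\Big).
\]
Let $a_i=\max_o\phi_i(o)$ and $z_i=\sum_o\phi_i(o)/(2^i\omega)$, so that $a_j=z_j=\lambda$. If $a_i\le1$, then $e^{\phi_i}\le1+(1+a_i)\phi_i$, and therefore
\[
a_{i+1}\le a_i+2z_i,\qquad z_{i+1}\le(1+a_i/2)z_i .
\]
By induction, for $j\le i\le J$,
\[
a_i\le(1+4(i-j))\lambda\le\tfrac5{8J},\quad z_i\le\lambda\big(1+\tfrac5{16J}\big)^{i-j}\le2\lambda .
\]
Averaging over the opening times of the roots gives $\E e^{\lambda X}\le(1+2z_J)^M\le e^{4\lambda M}$. Hence $P(X>5M)\le e^{-\lambda M}\le e^{-8J}$.

For each $j\in[J]$, partition $[2^{J+1}\omega]$ into intervals of length $2^j\omega$. Let $\mathcal A$ be the event that $X\le5M$ for every such height and interval. There are fewer than $2^{J+1}$ of these pairs, so $P(\mathcal A^c)\le10^{-6}$.

At time $n$, call a node \emph{empty}, \emph{full} or \emph{partial} according to whether none, all or only some of its leaves have changed. A node of height $j$ is full within $(2^j-1)\omega$ slots of its opening. A partial one therefore opened in $(n-2^j\omega,n]$, which meets at most two intervals of the partition. On $\mathcal A$, there are thus at most $10MJ$ partial nodes at any time.

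A snapshot is determined by listing, in breadth-first order, the labels of the roots and of the children of partial nodes. On $\mathcal A$, all snapshots therefore lie in a fixed class with $|\cC|\le3^{M+20MJ}$. For this class $\log(1+|\cC|)\le24MJ\le h$. Our prior is the above construction conditioned on $\mathcal A$.

\subsection{The delay under the multiscale prior}
Take a procedure with $\FDR\le1/4$ under this prior. Under the unconditioned construction it has $\E V_H\le(1/4+10^{-6})K$. We compute under the unconditioned construction until the last step.

For a late node $v$, let $o_v$ be its opening time and $\xi_v$ the unique leaf of $v$ that changes at that time. Distinct late nodes have distinct $\xi_v$, because $v$ is the lowest late node that contains $\xi_v$. The total delay is therefore at least $gY$, where
\[
Y\define\sum_{v\text{ late}}|v|\,\mathbf 1\{T^{(\xi_v)}\ge o_v+g|v|\}\le KJ .
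\]

Condition on $v$ being late, on the opening time $a$ of its parent, and on the change points outside $v$. Then Lemma \ref{L_onset} applies with $s=|v|$, $W=|v|\omega/8$ and $d=g|v|$. The time between the first two changes in $v$ is the smallest delay of a late sibling along the path from $v$ to $\xi_v$. It is less than $d$ with probability at most $\sum_{i\ge0}d/(2^i\omega)\le1/100$. So we may take $\beta=1/100$.

We now multiply the lemma by $|v|$ and sum over the late nodes, using three facts.
\begin{itemize}
\item The sizes of the late nodes sum to $JM2^J/2\ge0.475KJ$.
\item Each sensor lies in at most $J$ late nodes, so $\sum_vV_v\le JV_H$.
\item Along a path from a root to a leaf, the intervals $(a,o_v)$ of the late nodes are disjoint. Each observation is thus counted in at most one $N_v$, and $\sum_vN_v\le m2^{J+1}\omega$.
\end{itemize}
The result is
\begin{align*}
\E Y&\ge\frac18\Big(0.99\cdot0.475KJ-\frac43J\,\E V_H\Big)-\frac83gm2^J\\
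&\ge0.0171KJ-0.0054KJ ,
\end{align*}
where we used $gm2^J\le KJ/500$. It follows that $\E[Y\mid\mathcal A]\ge\E Y-10^{-6}KJ\ge KJ/100$. By \eqref{MJ}, under our prior,
\begin{equation}\label{term1}
\ADD\ge\frac{gJ}{100}\ge\frac{MJ^2}{10^5m}\ge\frac{h\log(K/h)}{10^7m}.
\end{equation}

\subsection{The dependence on $\alpha$}
\begin{lemma}\label{L_block}
Let $p\ge1$ and $w\ge8$ be integers with $pw\le K<H$. Form $p$ groups of $w$ blocks, each block having $\lfloor K/(pw)\rfloor$ sensors. In each group, independently, one uniformly chosen block is \emph{missing} and never changes. The other blocks change at slot $1$, and leftover sensors never change. If $w\,\E V_H\le K/8$, then $\ADD\ge\frac1{32}\lfloor\frac{pw}{16m}\rfloor$.
\end{lemma}
\begin{proof}
Let $K'\ge K/2$ be the number of sensors in the blocks, and let $d=\lfloor pw/(16m)\rfloor$. Call a block \emph{inspected} if one of its sensors is observed by slot $d$. There are at most $pw/16$ such blocks. Enlarge the history by revealing the status of each block when it is first inspected. Call a group \emph{open} if its missing block is not inspected.

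The missing block of a group is among the first $\lfloor w/4\rfloor$ blocks inspected in that group with probability at most $1/4$. At most $p/4$ groups have more than $w/4$ inspected blocks. So the expected number of open groups is at least $p/2$. The set $O$ of sensors in uninspected blocks of open groups therefore has $\E|O|\ge(1/2-1/16)K'$.

Given the enlarged history up to slot $d$, each sensor of $O$ is unchanged with probability at least $1/w$. The expected number of sensors of $O$ declared by slot $d$ is thus at most $w\,\E V_H\le K'/4$. Only $K'/w\le K'/8$ sensors lie in missing blocks. In expectation, at least $(7/16-1/4-1/8)K'\ge K/32$ sensors therefore change at slot $1$ and are not declared by slot $d$. Each of them has delay at least $d$.
\end{proof}

If $\alpha>1/64$, the second term of \eqref{LB} is bounded by a constant multiple of the first, and \eqref{term1} suffices. Otherwise take $w=\lfloor1/(8\alpha)\rfloor$ and $p=\lfloor h/(2\log w)\rfloor$. The hypotheses $\alpha\ge h/K$ and $h\ge c_1\log^4K$ give $p\ge1$ and $pw\le K$. The prior of Lemma \ref{L_block} has $w^p$ snapshots, and $\log(1+w^p)\le h$. Also $w\,\E V_H\le K/8$, and $pw$ is at least a constant multiple of $h/(\alpha\log(1/\alpha))$. For $c_2$ small enough $pw\ge16m$, and the lemma gives the second term of \eqref{LB}.

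\section{Proof of Proposition \ref{P_need}}\label{A_need}
For (a) and (b), let $d=W=\lfloor K/(64m)\rfloor$. We may assume $W\ge1$. Let $U_1,\dots,U_K$ be independent and uniform on $[8W]$, and set $t^{(k)}=a_k+U_k$. We apply Lemma \ref{L_onset} to each $v=\{k\}$ with $\beta=0$, conditionally on $a_k$ and the other change points.

For (a), take $a_k=0$. Then $\sum_kN_{\{k\}}\le8mW$.

For (b), take $a_k=8W(\Xi+k-1)$, with $\Xi$ independent and uniform on $\{0,\dots,K-1\}$. The change points increase with $k$ and are at most $16KW\le H$. Any given slot lies in $(a_k,a_k+8W]$ with probability at most $1/K$, independently of $(\bar s_n)$. Hence $\sum_k\E N_{\{k\}}\le m\cdot16KW/K=16mW$.

In both cases, averaging the lemma over $k$ gives
\[
\frac1K\sum_kP(T^{(k)}\ge t^{(k)}+d)\ge\frac18\Big(1-\frac13\Big)-\frac{16md}{6K}\ge\frac1{24}.
\]
Thus $\ADD\ge d/24$.

For (c), we may assume $K\ge16$. Apply Lemma \ref{L_block} with $p=1$ and $w=K$. Only one sensor is unchanged, so $\E V_H=P(V_H\ge1)\le1/8$, as the lemma requires.

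\section{Proof of Proposition \ref{P_MAP}}\label{A_MAP}
Let $K$ be large. Let $b=2\lceil c\log K\rceil$ for a large constant $c$, and let $\eta=1/(2bK)$. Independently for each $k$, with probability $\eta$ sensor $k$ is an \emph{outlier} and $t^{(k)}=1$. Otherwise $t^{(k)}$ is uniform on $\{(k-b)^+K+1,\dots,kK\}$.

Each snapshot is the union of an initial segment, a subset of the next $b$ sensors, and the outliers. There are $j$ or more outliers with probability at most $(K\eta)^j\le2^{-j}$. Take $j=\lceil2\log_2K\rceil$. Then $t$ is $(\cC,0)$-regular with probability at least $1-K^{-2}$, for a class with $h=O(\log^2K)$. By Theorem \ref{T_ADD} and Remark \ref{R_Bayes}, HR has $\ADD=O(\log^3K)$.

Now run IS-MAP. Fix a slot $2\le n\le K^2/2$, and consider the $b/2-1$ sensors with
\[
\lceil n/K\rceil+b/2\le k\le\lceil n/K\rceil+b-2 .
\]
Each of them has $P(t^{(k)}=n-1)\ge(1-\eta)/(bK)>\eta$ and $P(t^{(k)}>n)\ge(1-\eta)/2$.

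The likelihood factorizes over the sensors, and a declared sensor is not observed again. Given all the collected data, the false-discovery indicators are therefore independent, each with probability at most $\alpha\le1/4$. By Hoeffding's inequality, except with probability $e^{-\Omega(b)}$, at least $40\%$ of the sensors considered have $t^{(k)}>n$, and at most $30\%$ of them are ever falsely declared. At least two of them are then active at slot $n$. For large $c$, this holds for all such $n$ simultaneously with probability at least $1-K^{-2}$.

On this event, one of the two active sensors was not observed at slot $n-1$. Its posterior $\pi_{n-1}^{(k)}$ is at least its prior hazard at that slot, which exceeds $\eta$. By contrast, a sensor with $k\ge K/2+b$ that has never been observed has posterior exactly $\eta$ up to slot $K^2/2$. By induction on $n$, no such sensor is observed or declared by slot $K^2/2$, except possibly the one chosen at slot $1$. Each of them is an outlier with probability $\eta$. Hence
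\[
\ADD\ge\frac{K/2-b-2}{K}\,(\eta-K^{-2})\Big(\frac{K^2}2-2\Big)=\Omega\Big(\frac K{\log K}\Big).
\]

\end{document}
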